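# ONE-SIDED INFERENCE ABOUT THE MEMORY OF A STATIONARY PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can be asserted with guaranteed confidence from a finite stretch of a time series that is known only to be stationary? Nothing can be said about its autoregressive order or the number of its spectral peaks. The nonlinear canonical correlations $\rho_k$ between past and future, which include the $\rho$-mixing coefficients, are different. We construct lower confidence bounds for them that are valid for *every* stationary process at every sample size, and consistent at every ergodic process. The attainable confidence has an exact limit. At error probability $n^{-\gamma}$, no bound for $\rho_k$, $k\ge2$, can asymptotically exceed $\kappa(\gamma)=\Gamma(1+\gamma/2)^2/\Gamma(1+\gamma)$, and at rapidly mixing processes our bound converges to $\min\{\rho_k,\kappa(\gamma)\}$. If the series is a function of a stationary Markov chain, an exponential inequality gives lower bounds for the singular values of the chain, again with no mixing condition. At regular reversible chains, given a pilot estimate, these bounds are first-order optimal in the high confidence setting.

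*Key words and phrases.* One-sided inference, stationary processes, maximal correlation, mixing coefficients, hidden Markov models, relaxation times.

## 1. Introduction

Let $(X_i)_{i\in\mathbf Z}$ be a strictly stationary real sequence with law $F$, and fix a lag $\tau\ge1$. Let $\mathbf H_-$ and $\mathbf H_+$ be the spaces of square integrable functions of the past $(X_i)_{i\le0}$ and of the future $(X_i)_{i\ge\tau}$. Let $T:\mathbf H_+\to\mathbf H_-$ be conditional expectation. Standard measures of the memory of the sequence include the canonical correlations

$$\rho_k(F)=\sup_{\dim V=k}\ \inf_{H\in V,\ \|H\|=1}\|TH\|, \tag{1.1}$$

where $V$ ranges over subspaces of $\mathbf H_+$; the order

$$K(F)=\sup\{k:\rho_k(F)>0\}; \tag{1.2}$$

and the absolute regularity coefficient $\beta(F)$, the variation distance between the joint law of past and future and the product of their laws. There are also spectral measures of memory, such as the autoregressive order.

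Here $\rho_1=1$, and $\rho_2$ is the maximal correlation, or $\rho$-mixing coefficient, of Kolmogorov and Rozanov (1960). For a Markov chain and $\tau=1$, the $\rho_k$ are the singular values of the transition operator. For a hidden Markov model, $K$ is at most the number of states.

Inference about these quantities appears circular. To judge the error of a time average one normally needs a bound on the memory, which is the thing being measured. Donoho (1988) met a similar circle for functionals of a density, and showed that one-sided statements escape it. His bounds rest on independence, through the distribution-free behavior of the Kolmogorov distance. In his Section 7.3.1 he proposed carrying the idea over to time series. Under stationarity alone, however, there is no uniform rate in the ergodic theorem, and so no shrinking distribution-free neighborhood to work with.

We show that one-sided inference is possible all the same, and determine its limits. Put

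$$\kappa(\gamma)=\frac{\Gamma(1+\gamma/2)^2}{\Gamma(1+\gamma)},\qquad\gamma\ge0. \tag{1.3}$$

This function decreases continuously from 1 to 0, with $\kappa(1)=\pi/4$ and $\kappa(2)=1/2$.

1. Each $\rho_k$ has a lower confidence bound that is valid for all stationary laws and consistent at all ergodic laws (Theorem 3.4).
2. At error probability $n^{-\gamma}$, and at laws that mix faster than every power, this bound tends to $\min\{\rho_k,\kappa(\gamma)\}$ for $k\ge2$. No valid bound does better (Theorem 4.1). Thus a maximal correlation of $0.99$ can eventually be certified at any fixed confidence, but at confidence $1-1/n$ the limit of what can be certified is $\pi/4$.
3. At a fixed small error probability there are $k$-state chains at which the best slack is a power of $n$ with exponent of order $1/k$ (Theorem 4.2).
4. Both obstructions disappear when validity is required only over Markov chains (Theorems 5.1–5.3).

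The closest earlier result is due to Ryabko (2012). For finite alphabets he characterized, by compactness, the hypotheses about an ergodic process that have a consistent level $\alpha$ test. His examples include Markov and hidden Markov order. That theory gives neither critical values in closed form nor rates. Khaleghi and Lugosi (2023) estimate strong mixing and absolute regularity coefficients consistently, without a coverage guarantee over all stationary laws. Work on Markov chains is discussed in Section 5.

Section 2 identifies functionals that cannot be bounded. Section 3 constructs the bounds, and Section 4 shows in what sense they are optimal. Section 5 treats Markov chains, Section 6 gives two examples, and Section 7 is a discussion. Technical proofs are in the Appendix.

**Some notation.** A statistic $B_n$ is a *level $\alpha$ bound* for $J$ over a class of laws if $P_F\{B_n>J(F)\}\le\alpha$ throughout the class. Its *slack* is $J(F)-B_n$. Bounds for $\rho_k$ take values in $[0,1]$, and an empty supremum is 0. We write $|\cdot|$ for Euclidean norm and $\|\cdot\|$ for $\mathbf L_2$ norm. A prime on a vector denotes transpose, and $\succeq$ is the semidefinite order.

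## 2. Nonexistence of confidence bounds

The arguments here are of the kind introduced by Bahadur and Savage (1956). For related results on spectral densities see Pötscher (2002).

### 2.1. Spectral functionals and upper bounds

**PROPOSITION 2.1.** *Let $F$ be stationary with finite variance, and fix $n$, $k$ and $\delta>0$. There is an ergodic, uncorrelated sequence with $\rho_k=1$ whose first $n$ terms are within $\delta$ of those of $F$ in variation distance.*

**PROOF.** Concatenate independent blocks of length $L\ge k$ and shift by a uniform random phase. With probability $1-2\eta$ a block is drawn from $F$. With probability $\eta$ it is a fixed vector of distinct numbers, none of them an atom of $X_0$. With probability $\eta$ it is drawn from a nondegenerate normal law. Choose that law so that the block has mean 0 and covariance $CI$, which is possible for large $C$.

The resulting sequence is ergodic and uncorrelated, and the variation distance is at most $2\eta+n/L$. The phase can be read from the past and also from the future, so $\rho_L=1$. □

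Consider procedures of level $\alpha$ over the ergodic laws. At any such $F$, they assert $\rho_k<1$ with probability at most $\alpha$. The same holds for any assertion that the spectrum is not flat.

### 2.2. Splicing

The following construction supplies all the remaining least favorable laws of Sections 2 and 4. Let $c(\ell)\ge0$ for $\ell\ge0$, with $\sum(\ell+1)c(\ell)=1$. Take a stationary renewal process on $\mathbf Z$ whose gaps equal $\ell+1$ with probability proportional to $c(\ell)$. At the renewal times put independent draws from some fixed law. Fill each run between renewals with an independent stretch from $F$. The result is a stationary ergodic law $F^c$.

Let $-a$ be the last renewal time $\le0$, and let $b+1$ be the first one $\ge1$. Then

$$P\{a=i,b=j\}=c(i+j),\qquad q_i:=P\{a=i\}=\sum_{\ell\ge i}c(\ell).$$

With probability $p_n=\sum_{i\ge n}q_i$ the whole sample lies in one run. Hence every level $\alpha$ bound for $J$ over the ergodic laws satisfies

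$$P_F\{B_n>J(F^c)\}\le\alpha/p_n. \tag{2.1}$$

Let $G\in\mathbf H_-$ and $H\in\mathbf H_+$ under $F^c$. The parts of the sequence before and after the current run are independent of each other and of that run. Averaging them out gives

$$E\,GH=\sum_{i,j\ge0}c(i+j)\,E_F\,G_iH_j. \tag{2.2}$$

Here $G_i$ is the conditional mean of $G$ given $a=i$ and $X_{1-i},\dots,X_0$, and $H_j$ is defined in the same way. These are functions of the past and of the future under $F$. Moreover $G_0$ is a constant, $EG=\sum q_iE_FG_i$ and $EG^2\ge\sum q_iE_FG_i^2$. The same holds for $H$.

**PROPOSITION 2.2.** *Let $F$ be stationary, let $0<w<1$, and consider level $\alpha$ bounds over the ergodic laws.*

(a) *A bound for $\beta$ exceeds $2w$ with $F$-probability at most $\alpha/w$.*

(b) *Suppose $X_0$ has a density $f\le f_0/w$, where $f_0$ is a unimodal density. Then a bound for the number of modes of the marginal exceeds 1 with $F$-probability at most $\alpha/w$.*

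**PROOF.** Take $c(i+j)=(1-w)1\{i=j=0\}+w\mu(i)\mu(j)$ with $\mu$ geometric. As the mean of $\mu$ grows, $p_n\uparrow w$.

Past and future are independent given $a=b=0$, an event of probability at least $1-w$. So $\beta(F^c)\le1-(1-w)^2\le2w$. For (b), use the density $(f_0-p_1f)/(1-p_1)$ at the renewal times, which makes the marginal $f_0$. Now apply (2.1). □

These functionals fail because they can be diluted: the sample may come from a long episode that is atypical of the process. A canonical correlation resists dilution, since the functions in (1.1) may concentrate on that episode.

## 3. Construction of lower confidence bounds

### 3.1. A test on blocks

For $g\in\mathbf H_-^k$, $h\in\mathbf H_+^k$ and $0\le t\le1$, define

$$Q_t=\tfrac12(gh'+hg')-\tfrac t2(gg'+hh'). \tag{3.1}$$

**LEMMA 3.1.** *$\rho_k>t$ if and only if $EQ_t\succ0$ for some $g$ and $h$.*

**PROOF.** Suppose $\rho_k\le t$. For any $h$ there is a unit vector $e$ with $\|T(e'h)\|\le t\|e'h\|$. Then $E(e'g)(e'h)\le t\|e'g\|\|e'h\|$, so $e'(EQ_t)e\le0$.

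If $\rho_k>t$, take for $g$ and $h$ the singular vectors of $T$ restricted to a subspace on which the infimum in (1.1) exceeds $t$. □

Now let $g$ and $h$ depend on finitely many coordinates, with $|g|,|h|\le1$. Write $Q_t(i)$ for (3.1) with the time origin moved to $i$. Fix $0<\varepsilon\le1$ and divide time into blocks $\{(j-1)L+1,\dots,jL\}$.

Call $i$ *interior* to a block if $i$, $i+\tau$ and the times of all observations entering $Q_t(i)$ lie among the first $L-\tau+1$ times of the block. The block *passes* if it has interior points and the average of $Q_t(i)$ over them is $\succeq\varepsilon I$. Let $\xi_j$ indicate that block $j$ passes, and put

$$p_N=P_F\{\xi_1=\dots=\xi_N=1\},\qquad p_0=1.$$

The test rejects $\rho_k\le t$ when $N$ successive blocks all pass. We need bounds on $p_N$ that use nothing but $\rho_k\le t$.

**LEMMA 3.2.** *If $F$ is stationary and $\rho_k\le t$, then*

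$$p_m\ge(1+\varepsilon/2)\,p_{2m+1}\qquad(m\ge0). \tag{3.2}$$

*In particular,*

$$p_{2^j-1}\le(1+\varepsilon/2)^{-j}. \tag{3.3}$$

**PROOF.** Let $u=\xi_{1-m}\cdots\xi_0$, $v=\xi_2\cdots\xi_{m+1}$ and $w=u\xi_1v$. For each interior point $i$ of block 1, evaluate these three variables at the shifted sequence $(X_{j-i})_j$. Let $U,V,W$ be the averages of the results over $i$. Then $U\in\mathbf H_-$, $V\in\mathbf H_+$ and $W\le\min(U,V)$. By stationarity,

$$EU=EV=p_m,\qquad EW=p_{2m+1},\qquad E\,WQ_t=E\big[w\operatorname{ave}_iQ_t(i)\big]\succeq\varepsilon p_{2m+1}I.$$

Put $\Delta=p_m-p_{2m+1}$. Each of $U-W$, $V-W$ and $\sqrt{UV}-W$ is nonnegative, with mean at most $\Delta$. Apply Lemma 3.1 to $\sqrt U g$ and $\sqrt V h$. For some unit vector $e$,

$$0\ge E\Big[\sqrt{UV}(e'g)(e'h)-\tfrac t2U(e'g)^2-\tfrac t2V(e'h)^2\Big]\ge\varepsilon p_{2m+1}-2\Delta.\qquad\square$$

### 3.2. The sharp exponent

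Inequality (3.3) gives a power of $N$ whose exponent vanishes with $\varepsilon$. The true exponent depends only on $t$. The reason is that a run of passing blocks carries memory of its own: its age predicts its remaining life.

**THEOREM 3.3.** *Let $\gamma>0$ and $0\le t_0<\kappa(\gamma)$. There is a constant $C=C(\gamma,t_0)$ such that, for every stationary $F$ with $\rho_k(F)\le t\le t_0$,*

$$p_N\le(2/\varepsilon)^{Ck}N^{-\gamma}\qquad(N\ge1). \tag{3.4}$$

*The constant does not depend on $F$, $k$, $g$, $h$, $\varepsilon$, $L$ or $\tau$.*

**PROOF.** We show that every range of scales over which $p_N$ decays slowly produces a large canonical correlation. There is room for only a few of these.

*Step 1: Preparation.* Let $a$ be the number of consecutive ones in $\xi_0,\xi_{-1},\dots$, and $b$ the number in $\xi_1,\xi_2,\dots$. Both are finite by (3.3). Since $P\{a\ge i,b\ge j\}=p_{i+j}$, the probability $P\{a=i,b=j\}$ is a function $c(i+j)$ of the sum. In particular $q_i=P\{a=i\}=\sum_{\ell\ge i}c(\ell)$ is nonincreasing.

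Choose $\gamma_1>\gamma$ and $\delta>0$ such that $t_1:=\kappa(\gamma_1)-3\delta>t_0$. Put $C_1=5(\gamma_1+1)/\delta$. Let $R=2^r$, where $r$ is the least integer with

$$3C_1^{\gamma_1}R^{\gamma-\gamma_1}\le\delta\varepsilon,\qquad(1+\delta/2)^{r-2}>3/\varepsilon. \tag{3.5}$$

Then $R\le(2/\varepsilon)^{C_2}$ for some $C_2=C_2(\gamma,t_0)$. Call $j\ge1$ *slow* if $p_{R^j}>R^{-\gamma}p_{R^{j-1}}$.

*Step 2: A slow index yields a correlation.* Fix a slow $j$, and put $A_0=R^{j-1}$, $A=R^j$ and $S_i=p_A-p_{2^iA}$. By (3.2), $S_2\ge\varepsilon p_A/3>0$, while $S_r\le p_A$. By (3.5), some $i\in\{3,\dots,r\}$ has $S_i\le(1+\delta/2)S_{i-1}$. With $A_1=2^iA$ and $S=S_i$, this gives

$$p_{A_1/2}-p_{A_1}\le\delta S/2.$$

Define

$$w_j(x)=\min(x/A,1)^{\gamma_1/2}\,1\{A_0\le x<A_1\}.$$

Then $Ew_j(a)^2=Ew_j(b)^2\ge S$. Short runs contribute little to this second moment, because

$$E[w_j(a)^2;\ a+b<C_1A_0]\le(C_1/R)^{\gamma_1}p_{A_0}\le C_1^{\gamma_1}R^{\gamma-\gamma_1}p_A\le\delta S.$$

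Long runs also contribute little:

$$E[w_j(a)^2;\ a+b\ge A_1]\le P\{a<A_1\le a+b\}=A_1q_{A_1}\le2(p_{A_1/2}-p_{A_1})\le\delta S.$$

Given $a+b=\ell$, the variable $a$ is uniform on $\{0,\dots,\ell\}$. For $C_1A_0\le\ell<A_1$, Lemma A.1 gives

$$\sum_{i=0}^\ell w_j(i)w_j(\ell-i)\ge(\kappa(\gamma_1)-\delta)\sum_{i=0}^\ell w_j(i)^2.$$

Combining the three ranges,

$$Ew_j(a)w_j(b)\ge(\kappa(\gamma_1)-\delta)(1-2\delta)\,Ew_j(a)^2\ge t_1Ew_j(a)^2. \tag{3.6}$$

*Step 3: Counting slow indices.* The support of $w_j$ lies in $[R^{j-1},R^{j+1})$. Take $m$ slow indices of the same parity. After normalization, the $w_j(a)$ are orthonormal, and so are the $w_j(b)$. The first system depends on times $\le1-\tau$ and the second on times $\ge1$. Their $m\times m$ matrix of inner products therefore has singular values at most $\rho_1,\dots,\rho_m$. Its trace is at least $mt_1$ by (3.6). Hence

$$mt_1\le k-1+mt_0.$$

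So there are at most $m_0=2(k-1)/(t_1-t_0)$ slow indices in all. With $J=\lfloor\log_RN\rfloor$,

$$p_N\le p_{R^J}\le R^{-\gamma(J-m_0)}\le R^{\gamma(m_0+1)}N^{-\gamma}.$$

This is (3.4) with $C=2\gamma C_2/(t_1-t_0)$. □

### 3.3. Statistical application of the block test

Let $\mathbf G$ be the countable set of pairs $(g,h)$ with $|g|,|h|\le1$ whose components are finite rational combinations of indicators of dyadic boxes in finitely many coordinates. Multiples of such pairs are dense in $\mathbf H_-^k\times\mathbf H_+^k$, so the pair in Lemma 3.1 can be taken from $\mathbf G$. Fix positive weights $\omega(g,h)$ with sum 1.

A *trial* is a quadruple $\theta=(g,h,\varepsilon,t)$ with $(g,h)\in\mathbf G$, $\varepsilon=2^{-j}$ for some $j\ge1$, and $t\in\{0,\varepsilon,\dots,1-\varepsilon\}$. Give it weight $\omega_\theta=\omega(g,h)\varepsilon^2$. These weights also sum to 1.

Let $N_\theta$ be the least $N$ for which (3.3), or some instance of (3.4), guarantees $p_N\le\alpha\omega_\theta$. The trial *succeeds* if the first $N_\theta$ blocks of length $\lfloor n/N_\theta\rfloor$ all pass. Define

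$$\underline\rho_n=\sup\{t:\text{some trial with threshold }t\text{ succeeds}\}. \tag{3.7}$$

**THEOREM 3.4.** *For every stationary $F$ and every $n$,*

$$P_F\{\underline\rho_n\le\rho_k(F)\}\ge1-\alpha.$$

*If $F$ is ergodic and $\alpha$ is fixed, then $\underline\rho_n\to\rho_k(F)$ in probability and $P_F\{\underline\rho_n>\rho_k(F)\}\to0$.*

**PROOF.** A trial with $t\ge\rho_k$ succeeds with probability at most $\alpha\omega_\theta$. Summing over trials gives the coverage.

Let $F$ be ergodic. A given trial uses a fixed number of blocks, so each of its block averages tends to $EQ_t$ almost surely. For every dyadic $t<\rho_k$, Lemma 3.1 supplies a trial with $EQ_t\succ\varepsilon I$, and that trial eventually succeeds. A trial with $t\ge\rho_k$ eventually fails, by the same lemma. By dominated convergence, the probability that any trial of the second kind succeeds tends to 0. □

Replacing $\alpha$ by $\alpha2^{-k-\tau}$ gives bounds that hold for all $k$ and all lags at once. In particular they cover the entire sequence of $\rho$-mixing coefficients.

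## 4. Limits of confidence and accuracy

### 4.1. The high confidence setting

With independent data, Donoho's bounds remain consistent as long as $\log(1/\alpha_n)=o(n)$. For stationary data the critical scale is $\log n$.

**THEOREM 4.1.** *Let $k\ge2$, $\alpha_n\to0$ and $\log(1/\alpha_n)/\log n\to\gamma\in[0,\infty)$.*

(a) *Let $B_n$ be any level $\alpha_n$ bounds for $\rho_k$ over the ergodic laws. For every stationary $F$ and every $\eta>0$,*

$$P_F\{B_n>\kappa(\gamma)+\eta\}\to0.$$

(b) *If the strong mixing coefficients of $F$ decay faster than every power, the bound (3.7) at level $\alpha_n$ satisfies*

$$\underline\rho_n\to\min\{\rho_k(F),\kappa(\gamma)\}\quad\text{in probability.}$$

**PROOF.** (a) We may assume $\gamma>0$. Choose $0<\gamma_0<\gamma$ and $t$ with $\kappa(\gamma_0)<t<\kappa(\gamma)+\eta$. Put $z=\gamma_0/2$. For a nonnegative sequence $c$ and $i\ge1$, write

$$S_i=\sum_{j\ge1}c(i+j)(j/i)^z,\qquad q_i=\sum_{\ell\ge i}c(\ell).$$

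For $c(\ell)=\ell^{-\gamma_0-2}$, Riemann sums give

$$\frac{S_i}{q_i}\to(\gamma_0+1)\int_0^\infty\frac{y^z\,dy}{(1+y)^{\gamma_0+2}}=\kappa(\gamma_0).$$

For $c(\ell)=\lambda^\ell$ with $\lambda$ small, $S_i\le tq_i/2$ for all $i\ge1$. Hence, if $A$ is large enough, the sequence $c(\ell)=\zeta(\ell^{-\gamma_0-2}+A\lambda^\ell)$, $\ell\ge1$, satisfies

$$S_i\le tq_i\qquad\text{for all }i\ge1. \tag{4.1}$$

Take $\zeta>0$ small, choose $c(0)$ so that $\sum(\ell+1)c(\ell)=1$, and form $F^c$. Then $1-q_0=O(\zeta)$.

Let $G$ and $H$ in (2.2) have mean 0 and variance 1. Put $x_i=\|G_i\|$ and $y_j=\|H_j\|$. Centering gives

$$q_0x_0\le\sum_{i\ge1}q_ix_i\le\sqrt{1-q_0},$$

and likewise for $y_0$. The terms of (2.2) with $i=0$ or $j=0$ thus total at most $x_0+y_0=O(\sqrt\zeta)$. For the other terms use

$$2x_iy_j\le x_i^2(j/i)^z+y_j^2(i/j)^z.$$

By (4.1) they total at most $t$. So $\rho_k(F^c)\le\rho_2(F^c)\le\kappa(\gamma)+\eta$ once $\zeta$ is small. Fix such a $\zeta$. Then $p_n$ is at least a constant times $n^{-\gamma_0}$, and (2.1) finishes the proof.

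(b) By (a) and the coverage, only the bound from below needs proof. Take a dyadic $t<\min\{\rho_k,\kappa(\gamma)\}$ and a trial with $EQ_t\succ\varepsilon I$. Choose $\gamma_1>\gamma$ with $t<\kappa(\gamma_1)$. By (3.4), $N_\theta=O(\alpha_n^{-1/\gamma_1})$, so the block length $L$ grows at least as a positive power of $n$.

Consider a bounded, centered stationary sequence whose strong mixing coefficients decay faster than every power. Its sum over $L$ terms has $r$th absolute moment $O(L^{r/2})$ for every $r>2$ [Yokoyama (1980)]. Apply this to the entries of $Q_t(i)$. Some block fails with probability $O(nL^{-r/2})$, which tends to 0 for large $r$. □

The estimate in part (a) is Schur's test for a kernel of Hilbert type; compare Hardy, Littlewood and Pólya (1952), Chapter IX.

### 4.2. Rates of convergence

Now keep $\alpha$ fixed.

**THEOREM 4.2.** (a) *Let $F$ have summable strong mixing coefficients and $0<\rho_k\le t_0<1$. Suppose a pair in $\mathbf G$ satisfies $EQ_t\succeq c_0(\rho_k-t)I$ for some $c_0>0$ and all $0\le t\le\rho_k$. Then*

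$$\rho_k-\underline\rho_n=O_P(n^{-c_1/k}),$$

*where $c_1>0$ depends only on $t_0$.*

(b) *Let $k\ge3$, and let $F$ be stationary with $\rho_2(F)=\rho_k(F)=s$. Every level $\alpha$ bound for $\rho_k$ over the ergodic laws satisfies*

$$P_F\Big\{s-B_n\ge\frac{s}{1+k^2(2n)^{1/(k-2)}}\Big\}\ge1-2k\alpha.$$

Both parts apply, with $\tau=1$ and $0<s<1$, to the chain on $\{1,\dots,k\}$ that holds its state with probability $s$ and otherwise draws a uniform state. For (a), take $g$ and $h$ to be the vectors of state indicators. So the order $1/k$ of the exponent is correct when $\alpha<1/(2k)$. For $k\ge5$ the rate $n^{-1/2}$ is then unattainable, even at this very simple law.

**PROOF.** (a) Fix $\gamma>0$ with $\kappa(\gamma)>t_0$, and take a dyadic $\varepsilon\asymp n^{-c_1/k}$. Use the given pair, with $t$ the largest multiple of $\varepsilon$ such that $c_0(\rho_k-t)\ge2\varepsilon$. By (3.4), $N_\theta=O(\varepsilon^{-(Ck+2)/\gamma})$.

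Block averages have variance $O(N_\theta/n)$. By Chebyshev's inequality the trial fails with probability $O(N_\theta^2/(n\varepsilon^2))$. This tends to 0 if $c_1\{2+2(C+2)/\gamma\}<1$. On success the slack is at most $O(\varepsilon)$. By Theorem 3.4 it is nonnegative with probability tending to 1.

(b) Put $J=k-2$, $R=(2n)^{1/J}$ and $\eta=(1+J^2R)^{-1}$. For $r=0,\dots,J$ let $\mu_r(i)=R^{-r}(1-R^{-r})^i$, so that $\mu_0$ is the point mass at 0. Splice with

$$c(i+j)=\frac1{J+1}\sum_{r=0}^J\mu_r(i)\mu_r(j).$$

Then $p_n\ge(1-\frac1{2n})^n/(J+1)\ge1/(2k)$.

Let $(x_i)$ have $x_0=0$, and let $m_r$ and $v_r$ be its mean and variance under $\mu_r$. Since $\mu_{r-1}\le R\mu_r$, we have $(m_r-m_{r-1})^2\le Rv_r$. As $m_0=0$, it follows that $\sum m_r^2\le J^2R\sum v_r$. Equivalently,

$$\sum_{i,j}c(i+j)x_ix_j\le(1-\eta)\sum_iq_ix_i^2. \tag{4.2}$$

Under $F^c$, any $k$-dimensional subspace of $\mathbf H_+$ contains a unit vector $H$ obeying the $k-1$ constraints $\sum_j\mu_r(j)E_FH_j=0$. For this $H$ and any unit vector $G$, (2.2) becomes

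$$E\,GH=\sum c(i+j)\operatorname{Cov}_F(G_i,H_j)\le s\sum c(i+j)x_iy_j,$$

where $x_i$ and $y_j$ are the standard deviations of $G_i$ and $H_j$. Here $x_0=y_0=0$, and the kernel $c(i+j)$ is positive semidefinite. Cauchy–Schwarz and (4.2) give $\rho_k(F^c)\le s(1-\eta)$. Apply (2.1). □

## 5. Markov processes

Suppose now that $X_i=\psi(Z_i)$, where $(Z_i)$ is a stationary Markov chain on a standard Borel space, with marginal law $\pi$ and transition operator $P$. Let $1=s_1\ge s_2\ge\cdots$ be the singular values of $P$ on $\mathbf L_2(\pi)$, defined as in (1.1). For $\tau=1$ we have $s_k=\rho_k(Z)\ge\rho_k(X)$. Neither the chain nor $\psi$ is known. For validity we assume no reversibility, mixing or ergodicity.

Hsu et al. (2019) give empirical confidence intervals for the spectral gap of a fully observed, finite, reversible chain. Wolfer and Kontorovich (2019) treat finite nonreversible chains. On general spaces, the variational principle of Lemma 3.1 is widely used to estimate time scales [Noé and Nüske (2013)], and Webber et al. (2021) analyze its asymptotic error. We give a finite-sample version for every $k$.

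### 5.1. An exponential inequality

Let $g$ and $h$ be $\mathbf R^k$-valued functions of one observation, with $|g|,|h|\le1$. For $M\succeq0$ of trace 1, put

$$W_M(x,y)=\frac{1+g(x)'Mh(y)}{\sqrt{(1+t\,g(x)'Mg(x))(1+t\,h(y)'Mh(y))}},\qquad\mathcal E(t)=\min_M\prod_{i=1}^nW_M(X_{i-1},X_i). \tag{5.1}$$

**THEOREM 5.1.** *If $s_k\le t$, then $E\,\mathcal E(t)\le1$.*

**PROOF.** For nonnegative $U,V\in\mathbf L_1(\pi)$ define

$$\Phi(M;U,V)=E\Big[\sqrt{UV}(1+g'Mh)-\tfrac12U(1+tg'Mg)-\tfrac12V(1+th'Mh)\Big],$$

with $U$ and $g$ evaluated at time 0, and $V$ and $h$ at time 1. Given $U$ and $V$, apply Lemma 3.1 to $\sqrt Ug$ and $\sqrt Vh$. Since $2\sqrt{UV}\le U+V$, this yields a matrix $M=ee'$ with $\Phi\le0$.

The function $\Phi$ is affine and continuous in $M$, which ranges over a compact convex set. It is concave in $(U,V)$, because $1+g'Mh\ge0$. Under these conditions $\min\sup\Phi=\sup\min\Phi$ [Fan (1953)]. So a single $M$ gives $\Phi\le0$ for all $U$ and $V$.

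Substituting $U=u^2/(1+tg'Mg)$ and $V=v^2/(1+th'Mh)$, we obtain

$$E\,|u(Z_0)v(Z_1)|\,W_M(X_0,X_1)\le\tfrac12(\|u\|^2+\|v\|^2).$$

Thus the operator $\mathcal Kv(z)=E[W_M(X_0,X_1)v(Z_1)\mid Z_0=z]$ has norm at most 1. Therefore $E\,\mathcal E(t)\le\langle1,\mathcal K^n1\rangle\le1$. □

Bounding a product by the norm of a perturbed operator is a standard device; see Lezaud (1998). The minimax step removes the usual need for a spectral gap.

The functions $g$ and $h$ may be learned from the same trajectory. Sample splitting ordinarily needs a mixing condition, but here the hypothesis being tested is enough.

**THEOREM 5.2.** *Choose $(g,h)$ from $X_0,\dots,X_{n_0}$ by any rule with at most $D$ possible outputs. Compute $\mathcal E(t)$ from $X_{n_0+m},\dots,X_n$. Then*

$$\underline s_n=\sup\{t\in[0,1]:\ \mathcal E(t)>\alpha^{-1}(k+Dt^{2m})^{1/2}\} \tag{5.2}$$

*is a level $\alpha$ bound for $s_k$ over all stationary chains and all $\psi$.*

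### 5.2. Efficiency

Let $k\ge2$. Call a fully observed chain *regular* if it is reversible, $s_1>\dots>s_{k+1}$, and the following holds. The normalized eigenfunctions $\phi_1,\dots,\phi_k$, with eigenvalues $\lambda_j=\pm s_j$, are bounded, and

$$\sigma^2:=E\big[\phi_k(X_0)^2(\phi_k(X_1)-\lambda_k\phi_k(X_0))^2\big]>0.$$

A *pilot* is a triple $(\hat g,\hat h,\hat\sigma)$ computed from the first $o(n)$ observations, with $D=e^{o(n)}$ possible values, such that:

- $\hat g$ and $\hat h$ have supremum norm $O_P(1)$;
- they are within $o_P(n^{-1/4})$ in $\mathbf L_2(\pi)$ of $(\operatorname{sgn}(\lambda_j)\phi_j)_j$ and $(\phi_j)_j$, for some choice of the signs of the $\phi_j$;
- $\hat\sigma\to\sigma$ in probability.

On a finite state space, the symmetrized transition counts of the first $n^{3/4}$ observations supply a pilot.

Put $b_n=\log(1/\alpha_n)$ and $\eta=\hat\sigma^{-1}\sqrt{2b_n/n}$. In (5.2) use $(g,h)=\sqrt\eta\,(\hat g,\hat h)$, replaced by zero if either supremum norm exceeds 1. Take $m=o(n)$ with $m/(1+\log D)\to\infty$.

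**THEOREM 5.3.** *Let $b_n\to\infty$ and $b_n=o(n)$. At a regular chain with a pilot,*

$$s_k-\underline s_n=(\sigma+o_P(1))\sqrt{2b_n/n}.$$

*Conversely, let $B_n$ be any level $\alpha_n$ bounds for $s_k$ over the stationary reversible chains. At a regular chain, for every $\zeta>0$, their slack is at least $(\sigma-\zeta)\sqrt{2b_n/n}$ with probability tending to 1.*

Theorems 5.2 and 5.3 are proved in the Appendix. To first order, it costs nothing here to be valid for hidden, nonreversible and nonergodic chains as well.

## 6. Examples

### 6.1. The order of a process

Take $\tau=1$ and run the trials of Section 3.3 for each $k$ at level $\alpha2^{-k}$. Let $\underline K_n$ be the supremum of those $k$ for which some trial succeeds.

If $\rho_k=0$, every trial for that $k$ has $t\ge\rho_k$. The proof of Theorem 3.4 therefore gives $P_F\{\underline K_n\le K(F)\}\ge1-\alpha$ for every stationary $F$. It also gives $\underline K_n\to K(F)$ in probability for every ergodic $F$, whether $K(F)$ is finite or not.

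One can thus report with 95% confidence that any hidden Markov description of a series needs at least $\underline K_n$ states, whatever the emission laws. The statement does not presuppose that such a description exists.

### 6.2. Metastable sets

In the setting of Section 5, fix $k$ disjoint sets of observed values, with indicator vector $f$. Write $f_i=f(X_i)$ and

$$\mathsf C=\tfrac12\sum_{i=1}^n(f_{i-1}f_{i-1}'+f_if_i'),\qquad\mathsf D=\tfrac12\sum_{i=1}^n(f_i-f_{i-1})(f_i-f_{i-1})'.$$

The matrix $\mathsf C$ is diagonal and counts visits to the sets. Let $n_*$ be its smallest diagonal entry, and let $\hat d$ be the largest eigenvalue of $\mathsf C^{-1}\mathsf D$. For fixed $0<\eta<1$, with probability at least $1-\alpha$,

$$1-s_k\le\frac{1+\eta}{1-\eta}\,\hat d+\frac{(1+\eta)\log(1/\alpha)}{\eta\,n_*}. \tag{6.1}$$

The right side is read as infinite if $n_*=0$.

To see this, take $g=h=\sqrt\eta f$, $x=M^{1/2}g(X_{i-1})$ and $y=M^{1/2}g(X_i)$. Then

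$$\frac{\sqrt{(1+|x|^2)(1+|y|^2)}}{1+x'y}\le1+\frac{|x-y|^2}{2(1-\eta)},\qquad\log\frac{1+|x|^2}{1+t|x|^2}\ge\frac{(1-t)|x|^2}{1+\eta}.$$

Hence

$$\sum_i\log W_M\ge\eta\operatorname{tr}(M\mathsf C)\Big(\frac{1-t}{1+\eta}-\frac{\hat d}{1-\eta}\Big).$$

Since $\operatorname{tr}(M\mathsf C)\ge n_*$, Theorem 5.1 and Markov's inequality at $t=s_k$ give (6.1).

With $\alpha=0.05$ and $\eta=0.1$, the right side of (6.1) is at most $1.23\,\hat d+33/n_*$. If three sets are each visited $10^6$ times and $\hat d=10^{-3}$, we may report $1/(1-s_3)\ge790$. The guarantee holds even if the trajectory has missed most of the state space.

## 7. Discussion

For independent data, semicontinuity is what makes one-sided inference work. For a time series more is needed, as the number of modes shows in Proposition 2.2. The complexity seen during a long episode must remain visible in the functional even when such episodes are atypical.

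Canonical correlations have this property only in part. The past and the future must each recognize that an episode is under way, and episodes of many different lengths make that difficult. The function $\kappa$ measures the difficulty exactly. For a Markov chain the weighting can be carried by the current state, and exponential confidence is restored.

Two matters remain open. Theorem 4.2 determines only the order in $k$ of the exponent, and its lower bound concerns tied canonical correlations. We have not found the best rate for $\rho_2$ at a fixed level. Also, the constant in (3.4) is large, so (3.7) shows what is possible more than it offers a working method. The bound (6.1) can be used as it stands.

## APPENDIX

**Proofs.**

**LEMMA A.1.** *Let $\gamma,\delta,A>0$ and $\varphi(x)=\min(x/A,1)^{\gamma/2}$. For integers $A_0\ge1$ and $\ell\ge5(\gamma+1)A_0/\delta$,*

$$\sum_{i=A_0}^{\ell-A_0}\varphi(i)\varphi(\ell-i)\ge(\kappa(\gamma)-\delta)\sum_{i=0}^\ell\varphi(i)^2.$$

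**PROOF.** Write $\kappa=\kappa(\gamma)$, and for real $\ell>0$ put

$$I_1(\ell)=\int_0^\ell\varphi(x)\varphi(\ell-x)\,dx,\qquad I_2(\ell)=\int_0^\ell\varphi(x)^2\,dx.$$

For $\ell\le A$, the beta integral gives $I_1=\kappa I_2$. For $\ell\ge A$,

$$I_1'(\ell)=\int_0^A\varphi'(x)\varphi(\ell-x)\,dx\ge I_1'(A)=\kappa=\kappa I_2'(\ell).$$

So $I_1\ge\kappa I_2$ everywhere.

The integrand of $I_1$ is at most $\varphi(\ell)^2$ and has variation at most $2\varphi(\ell)^2$. The left side of the lemma is therefore at least $I_1-4A_0\varphi(\ell)^2$. The sum $\Sigma$ on the right lies between $I_2$ and $I_2+\varphi(\ell)^2$. Hence the left side is at least $\kappa\Sigma-5A_0\varphi(\ell)^2$.

Finally, $\varphi(x)\ge\varphi(\ell)(x/\ell)^{\gamma/2}$ on $[0,\ell]$, so $\Sigma\ge\ell\varphi(\ell)^2/(\gamma+1)$. The claim follows. □

**PROOF OF THEOREM 5.2.** Let $\Theta$ be the output of the rule. Put $p_\theta=P\{\Theta=\theta\}$ and $e_\theta(z)=P\{\Theta=\theta\mid Z_{n_0}=z\}$, ignoring outputs of probability 0. Let $A$ map the $\theta$th coordinate vector to $e_\theta/\sqrt{p_\theta}$. These images are conditional expectations of orthonormal variables, so $A$ is a contraction.

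Horn's (1950) inequality implies that, for square matrices $A_1,\dots,A_m$,

$$\sum_js_j(A_1\cdots A_m)^2\le\sum_j\prod_is_j(A_i)^2.$$

The map $P^{*m}A$ is a product of $A$ and $m$ restrictions of $P^*$ to subspaces of dimension at most $D$. Therefore

$$\Lambda:=\sum_\theta\frac{\|P^{*m}e_\theta\|^2}{p_\theta}\le\sum_{j\le D}s_j^{2m}. \tag{A.1}$$

Take $t=s_k$. For each $\theta$ let $\mathcal K_\theta$ be the contraction from the proof of Theorem 5.1. By the Markov property and Cauchy–Schwarz,

$$E\,\mathcal E(t)\le\sum_\theta\langle e_\theta,P^m\mathcal K_\theta^{\,n-n_0-m}1\rangle\le\sum_\theta\|P^{*m}e_\theta\|\le\Lambda^{1/2}\le(k+Dt^{2m})^{1/2}.$$

In (5.2), $\mathcal E(t)$ decreases in $t$ and the threshold increases. So $\underline s_n>s_k$ implies that the inequality there holds at $t=s_k$. By Markov's inequality this has probability at most $\alpha$. □

**PROOF OF THEOREM 5.3.** Write $s=s_k$, $\phi=\phi_k$ and $\chi=\operatorname{sgn}\lambda_k$. Note that

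$$\sigma^2=E\phi(X_0)^2\phi(X_1)^2-s^2E\phi(X_0)^4.$$

*The slack.* Apply (A.1) with $\Theta$ the pilot. The $\chi^2$ divergence of the law of $(\Theta,X_{n_0+m})$ from the product of its marginals is $\Lambda-1\le Ds_2^{2m}$, which tends to 0. We may therefore treat the pilot as independent of the observations entering $\mathcal E$. Their number is $n'\sim n$.

Fix $c>0$ and put $t=s-c\eta$. Taylor expansion gives, uniformly in $M$,

$$\frac1{n'}\sum_i\log W_M=\eta\operatorname{tr}(M\bar Q)-\frac{\eta^2}2\bar R(M)+O_P(\eta^3). \tag{A.2}$$

Here $\bar Q$ is the sample average of (3.1) formed from $\hat g$ and $\hat h$, and $\bar R(M)$ is the sample average of

$$(\hat g'M\hat h)^2-\tfrac{t^2}2\big[(\hat g'M\hat g)^2+(\hat h'M\hat h)^2\big].$$

Let $\delta=o_P(n^{-1/4})$ be the $\mathbf L_2$ error of the pilot. Since $s_2<1$, sample averages have error $O_P(n^{-1/2})$. Thus

$$\bar Q=\operatorname{diag}(s_j-t)+O_P(\delta+n^{-1/2}).$$

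In the $(k,k)$ entry, the eigenvalue equation makes the terms linear in the pilot error proportional to $s-t$. That entry is therefore $(s-t)(1+O_P(\delta))+O_P(\delta^2+n^{-1/2})$. Now $\delta^2+n^{-1/2}=o_P(\eta)$ and $s_{k-1}>s$. A Schur complement shows that the smallest eigenvalue of $\bar Q$ is $c\eta+o_P(\eta)$.

If $M_{kk}$ stays away from 1, then $\operatorname{tr}(M\bar Q)$ stays away from 0, and such $M$ cannot minimize (A.2). If $M_{kk}\to1$, then $\bar R(M)\to\sigma^2$ in probability. Hence

$$\log\mathcal E(s-c\eta)=n\eta^2\big(c-\sigma^2/2+o_P(1)\big).$$

The logarithm of the threshold in (5.2) is $b_n+O(1)=n\eta^2(\sigma^2/2+o_P(1))$. With probability tending to 1, the threshold is exceeded if $c>\sigma^2$ and is not exceeded if $c<\sigma^2$. By monotonicity in $t$, the slack is $(\sigma^2+o_P(1))\eta$, as claimed.

*The converse.* For small $u>0$, multiply the law of $(X_0,X_1)$ by $1-u\chi\phi(x)\phi(y)$ and normalize. This defines a stationary reversible chain with kernel

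$$P_u(x,dy)=\frac{1-u\chi\phi(x)\phi(y)}{1-us\phi(x)^2}\,P(x,dy).$$

Its transition operator is unitarily equivalent to the self-adjoint operator

$$(1-us\phi^2)^{-1/2}(P-u\chi\,\phi P\phi)(1-us\phi^2)^{-1/2}$$

on $\mathbf L_2(\pi)$. The eigenvalue $\lambda_k$ is simple and isolated, so its derivative at $u=0$ is

$$-\chi\langle\phi^2,P\phi^2\rangle+s\lambda_kE\phi^4=-\chi\sigma^2.$$

Thus $s_k(P_u)=s-u\sigma^2+O(u^2)$.

The log likelihood ratio of the original chain to the new one is $O(u)-\sum_i\log(1-uY_i)$, where

$$Y_i=\frac{\chi\phi(X_{i-1})\phi(X_i)-s\phi(X_{i-1})^2}{1-us\phi(X_{i-1})^2}.$$

Under the original chain the $Y_i$ are bounded martingale differences, with variance tending to $\sigma^2$ as $u\to0$. Take $u=c\,\sigma^{-1}\sqrt{2b_n/n}$ with $0<c<1$. The log likelihood ratio is then $c^2b_n(1+o_P(1))$. Consequently

$$P\{B_n>s_k(P_u)\}\le e^{cb_n}\alpha_n+o(1)\to0.$$

Letting $c\uparrow1$ completes the proof. □

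## REFERENCES

BAHADUR, R. R. and SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

DONOHO, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

HARDY, G. H., LITTLEWOOD, J. E. and PÓLYA, G. (1952). *Inequalities*, 2nd ed. Cambridge Univ. Press.

HORN, A. (1950). On the singular values of a product of completely continuous operators. *Proc. Nat. Acad. Sci. U.S.A.* **36** 374–375.

HSU, D., KONTOROVICH, A., LEVIN, D. A., PERES, Y., SZEPESVÁRI, C. and WOLFER, G. (2019). Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.* **29** 2439–2480.

KHALEGHI, A. and LUGOSI, G. (2023). Inferring the mixing properties of a stationary ergodic process from a single sample-path. *IEEE Trans. Inform. Theory* **69**. arXiv:2106.07054.

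KOLMOGOROV, A. N. and ROZANOV, YU. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* **5** 204–208.

LEZAUD, P. (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* **8** 849–867.

NOÉ, F. and NÜSKE, F. (2013). A variational approach to modeling slow processes in stochastic dynamical systems. *Multiscale Model. Simul.* **11** 635–655.

PÖTSCHER, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* **70** 1035–1065.

RYABKO, D. (2012). Testing composite hypotheses about discrete ergodic processes. *TEST* **21** 317–329. See also arXiv:0905.4937.

WEBBER, R. J., THIEDE, E. H., DOW, D., DINNER, A. R. and WEARE, J. (2021). Error bounds for dynamical spectral estimation. *SIAM J. Math. Data Sci.* **3** 225–252.

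WOLFER, G. and KONTOROVICH, A. (2019). Estimating the mixing time of ergodic Markov chains. In *Proc. 32nd Conference on Learning Theory*. arXiv:1902.01224.

YOKOYAMA, R. (1980). Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete* **52** 45–57.
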